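\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dn}{\stackrel{d}{\longrightarrow}}
\newcommand{\hd}{\hat d_\infty}
\newcommand{\hq}{\hat q_\alpha^*}
\newcommand{\cb}{\check\beta}

\title{\bf Equivalence of regression curves with common parameters: an elementary analysis of the bootstrap test}
\author{Claude}
\date{Autonomous unpublished manuscript}

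\begin{document}
\maketitle

\begin{abstract}
Dose response curves of two populations are often compared through their maximal deviation. For curves with common parameters, M\"ollenhoff, Bretz and Dette (2019) proposed a constrained bootstrap test of equivalence and stated that it is consistent and has asymptotic level $\alpha$. We give a short, self-contained proof. It rests on one deterministic inequality for the maximal deviation and needs neither a rate nor a limit law for the constrained estimate. Consistency is proved for every $\alpha$. The level is proved when the $\alpha$-quantile of the limit law of the test statistic is negative. This hypothesis belongs to the result on which the original proof relies, but is missing from the printed theorem, and we show by an example that the theorem is false without it. A slightly modified rejection rule is valid with no such hypothesis.
\end{abstract}

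\section{Introduction}\label{sec1}

Before data from two patient populations are pooled, one would like evidence that their dose response curves are close. The usual formulation is an equivalence test, whose null hypothesis says that the maximal deviation between the curves is at least a given margin. Tests derived from confidence bands are due to \citet{liu} for linear models and to \citet{gsteiger} for nonlinear ones. \citet{dmvb} estimated the deviation itself and calibrated the estimate by a parametric bootstrap constrained to the null hypothesis. Their method has since been adapted to the $L^1$-distance \citep{bdkm}, to multinomial distributions \citep{bdk} and to multi-regional trials \citep{dkb,qing}. \citet{mbd} extended it to curves that have parameters in common, such as the placebo response. Their main result, Theorem~2.1, asserts that the test is consistent and has asymptotic level $\alpha$.

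The difficulty is that the maximal deviation need not be differentiable in the parameters, so the bootstrap need not reproduce its limit law \citep{duembgen,fang}. \citet{mbd} prove weak convergence of the estimated difference of the curves as a stochastic process, and refer to \citet{dmvb} for the analysis of the bootstrap. The shortest analysis known to us that covers the nondifferentiable case is that of \citet{bdk}, written for multinomial data. It starts from a limit law for the constrained estimate, passes from conditional to unconditional weak convergence, and applies the directional delta method twice. Subadditivity of the derivative then bounds the bootstrap statistic from above, and this bound is transferred to conditional distribution functions and to quantiles. Continuity of the limit law comes from a theorem on convex functionals of Gaussian measures.

In this paper we keep the idea of a one-sided bound, which is explicit in Lemma~4.1 of \citet{bdk}, and remove the steps around it. First, we compare the maximal deviations at two parameter values directly, without expanding each of them at the true value. The constrained estimate then only has to be consistent. Second, the bootstrap distribution is a nonrandom function of finitely many parameters. It suffices to bound it at a single point and along nonrandom sequences, so that no conditional weak convergence and no convergence of quantiles is needed. Third, the continuity we require of the limit law follows from homogeneity. The whole proof is finite-dimensional and uses only textbook limit theorems.

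These devices have classical sources. The inequality is a form of the theorem of \citet{danskin} and \citet{clarke} on derivatives of a maximum, and the use of nonrandom sequences in bootstrap theory goes back at least to \citet{beran}. Our arguments for the consistency of the test and of the constrained estimate are short versions of those in \citet{dmvb}. All of them are proved in full below.

One point in the statement needs correction. Theorem~2.1 of \citet{mbd} puts no restriction on $\alpha$. The general level bound invoked in its proof (Theorem~4 of \citealp{dmvb}; Theorem~4.2 in the arXiv version) assumes that the limit law has a negative $\alpha$-quantile and is continuous there. We show that the second assumption is redundant and that the first cannot be dropped.

Section~\ref{sec2} describes the test and states the theorem. Section~\ref{sec3} contains the counterexample to the unrestricted statement. The theorem is proved in the appendix.

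\section{Methodology}\label{sec2}

\subsection{Models with common parameters}

In group $\ell=1,2$ we observe
\begin{equation}\label{model}
Y_{\ell,i,j}=m_\ell(x_{\ell,i},\beta_\ell)+\eta_{\ell,i,j},\qquad j=1,\dots,n_{\ell,i},\quad i=1,\dots,k_\ell .
\end{equation}
The doses $x_{\ell,i}$ lie in a compact set $\cD$, and the errors are centered with variance $\sigma_\ell^2$. Put $n_\ell=\sum_i n_{\ell,i}$ and $n=n_1+n_2$. The parameters $\beta_\ell=(\beta_0,\tilde\beta_\ell)$ have a common, possibly empty, part $\beta_0$, and $\beta=(\beta_0,\tilde\beta_1,\tilde\beta_2)$ belongs to a compact set $B\subset\R^p$. For a point $b=(b_0,\tilde b_1,\tilde b_2)$ of $B$ we write $b_\ell=(b_0,\tilde b_\ell)$ and
\[
S_\ell(b)=\sum_{i,j}\big(Y_{\ell,i,j}-m_\ell(x_{\ell,i},b_\ell)\big)^2,\qquad S(b)=S_1(b)+S_2(b).
\]
The least squares estimate $\hat\beta$ minimizes $S$ over $B$.

\subsection{Testing equivalence of the curves}

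Define
\[
\Delta(x,b)=m_1(x,b_1)-m_2(x,b_2),\qquad d(b)=\max_{x\in\cD}|\Delta(x,b)|,\qquad d_\infty=d(\beta).
\]
For a margin $\eps>0$ the hypotheses are
\[
H_0:d_\infty\ge\eps\qquad\text{and}\qquad H_1:d_\infty<\eps .
\]
We write $\PP^*$ for probability conditional on the data.

\begin{algorithm}[\citealp{mbd}]\label{alg}\leavevmode
\begin{itemize}
\item[(1)] Compute $\hat\beta$, $\hd=d(\hat\beta)$ and $\hat\sigma_\ell^2=S_\ell(\hat\beta)/n_\ell$.
\item[(2)] If $\hd\ge\eps$, put $\cb=\hat\beta$. Otherwise let $\cb$ minimize $S$ over $\{b\in B:d(b)=\eps\}$. In both cases
\begin{equation}\label{dcheck}
d(\cb)=\max\{\hd,\eps\}.
\end{equation}
\item[(3)] Draw a sample from \eqref{model} with parameter $\cb$ and independent $\cN(0,\hat\sigma_\ell^2)$ errors. Let $\hat\beta^*$ be its least squares estimate and $\hd^*=d(\hat\beta^*)$.
\item[(4)] Reject $H_0$ if $\hd<\hq$, where $\hq=\inf\{y:\PP^*(\hd^*\le y)\ge\alpha\}$. Equivalently, reject if
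\begin{equation}\label{pvalue}
\PP^*(\hd^*\le\hd)<\alpha .
\end{equation}
\end{itemize}
\end{algorithm}

To state the result, let
\[
\cE=\{(x,s)\in\cD\times\{-1,1\}:s\Delta(x,\beta)=d_\infty\}
\]
be the set of extremal points with their signs, and let
\begin{equation}\label{phi}
\phi(h)=\max_{(x,s)\in\cE}s\,\nabla\Delta(x,\beta)^Th,\qquad h\in\R^p,
\end{equation}
where gradients are taken with respect to the parameter. We shall see that $\sqrt n(\hat\beta-\beta)$ converges in law to a centered, nondegenerate normal vector $Z$, and $\sqrt n(\hd-d_\infty)$ to $\cZ=\phi(Z)$. Put
\[
\alpha_0=\PP(\cZ<0).
\]

\begin{theorem}\label{main}
Let the assumptions of Section~\ref{assumptions} hold and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] If $d_\infty<\eps$, then $\lim_{n\to\infty}\PP(\hd<\hq)=1$.
\item[(b)] If $d_\infty\ge\eps$ and $\alpha<\alpha_0$, then $\limsup_{n\to\infty}\PP(\hd<\hq)\le\alpha$. If moreover $d_\infty>\eps$, the limit is $0$.
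\item[(c)] Fix any $\kappa>0$. The test that rejects $H_0$ when
\begin{equation}\label{modified}
\hd<\min\{\hq,\ \eps-\kappa/\sqrt n\}
\end{equation}
is consistent and has asymptotic level $\alpha$, whatever the value of $\alpha_0$.
\end{itemize}
\end{theorem}

Parts (a) and (b) give the theorem of \citet{mbd}, with the missing hypothesis restored. The constant $\kappa$ in (c) may be arbitrarily small. \citet{andrews} use a small constant in their critical values in a similar way.

\begin{remark}\label{rem}\leavevmode
\begin{itemize}
\item[(i)] The condition $\alpha<\alpha_0$ holds if and only if the $\alpha$-quantile of $\cZ$ is negative. It is therefore the condition of \citet{dmvb}, without their continuity assumption.
\item[(ii)] Suppose that $\cE$ is a single point, at which $\nabla\Delta(x,\beta)\neq0$. Then $\alpha_0=1/2$. If also $\alpha<1/2$ and $d_\infty=\eps$, the rejection probability of Algorithm~\ref{alg} tends to $\alpha$, as \citet{dmvb} found for models without common parameters.
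\end{itemize}
\end{remark}

\section{A counterexample}\label{sec3}

When the maximal deviation is attained at many doses, resampling tends to increase it. The quantile $\hq$ can then exceed $\hd$ even though $\hd$ is far above the margin.

\begin{proposition}\label{counter}
Let $\alpha,\gamma\in(0,1)$. There is a model with a common placebo parameter which satisfies all assumptions of \citet{mbd} and of Section~\ref{assumptions}, and in which $d_\infty=2\eps$ but
\[
\liminf_{n\to\infty}\PP(\hd<\hq)\ge1-\gamma .
\]
\end{proposition}

\begin{proof}
Let $\psi:\R\to[0,1]$ be smooth, with $\psi(0)=1$ and support in $[-1/2,1/2]$. For an integer $r\ge2$ take $\cD=[0,r]$, $B=[-3\eps,3\eps]^{2r+1}$ and
\[
m_\ell(x,b_\ell)=b_0+\sum_{i=1}^r\tilde b_{\ell,i}\,\psi(x-i),\qquad\text{so that}\qquad d(b)=\max_i|\tilde b_{1,i}-\tilde b_{2,i}| .
\]
Each group has $N$ observations at each of the doses $0,1,\dots,r$, with $\cN(0,1/2)$ errors. The true parameter is $\beta_0=0$, $\tilde\beta_{1,i}=2\eps$, $\tilde\beta_{2,i}=0$. Both models are smooth linear models with designs of full rank, so the assumptions hold.

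With probability tending to one as $N\to\infty$, the following is true of both the original and the bootstrap sample. The minimizer of $S$ over $\R^{2r+1}$ lies in $B$, it estimates $\tilde\beta_{1,i}-\tilde\beta_{2,i}$ by the difference of the two sample means at dose $i$, and all these differences exceed $\eps$. On this event $\cb=\hat\beta$ and
\[
\hd=2\eps+N^{-1/2}\max_iX_i,\qquad \hd^*=2\eps+N^{-1/2}\max_i(X_i+\hat\rho X_i'),
\]
where the $X_i,X_i'$ are independent standard normal variables and $\hat\rho=(\hat\sigma_1^2+\hat\sigma_2^2)^{1/2}\to1$ in probability. By \eqref{pvalue} and Markov's inequality,
\[
\limsup_{N\to\infty}\PP(\hd\ge\hq)\le\frac1\alpha\limsup_{N\to\infty}\PP(\hd^*\le\hd)
\le\frac1\alpha\,\PP\Big(\max_i(X_i+X_i')\le\max_iX_i\Big).
\]
For any $u$, the last probability is at most $r(1-\Phi(u))+\Phi(u/\sqrt2)^r$, where $\Phi$ is the standard normal distribution function. Take $u=\sqrt{2\log r}$. Since $1-\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$, both terms tend to $0$ as $r\to\infty$. It remains to fix $r$ large enough.
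\end{proof}

In this example $\alpha_0=2^{-r}$. The modified test \eqref{modified} rejects with probability tending to zero.

\section{Conclusion}\label{sec4}

The constrained bootstrap keeps its level because, near the true parameter, the increments of the maximal deviation are bounded from above by the same function $\phi$ that describes the limit law of the statistic. This controls the test whenever its critical value is sufficiently far below the margin. The condition $\alpha<\alpha_0$ ensures that rejections of any other kind are asymptotically negligible, and rule \eqref{modified} excludes them by construction. Like the original theorem, our results concern a fixed true parameter and the exact bootstrap quantile.

\section{Appendix: Proof of Theorem \ref{main} and Remark \ref{rem}}\label{sec5}

After listing the assumptions in Section~\ref{assumptions}, we prove one lemma on least squares (Section~\ref{secls}) and one on the maximal deviation (Section~\ref{secmax}). Each serves both the original and the bootstrap sample. They are combined in Section~\ref{secproof}.

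\subsection{Assumptions}\label{assumptions}

Let $\mu(b)=(m_\ell(x_{\ell,i},b_\ell))_{\ell,i}\in\R^{k_1+k_2}$ be the vector of mean responses and $J(b)$ its Jacobian matrix.
\begin{itemize}
\item[(A1)] The errors are independent. Within group $\ell$ they are identically distributed, with mean $0$ and variance $\sigma_\ell^2\in(0,\infty)$.
\item[(A2)] The set $\cD$ is compact, the doses are fixed, $n_{\ell,i}\ge1$, and $n_{\ell,i}/n\to w_{\ell,i}>0$.
\item[(A3)] The set $B$ is compact, has $\beta$ as an interior point, and contains some $b$ with $d(b)=\eps$.
\item[(A4)] The functions $(x,b)\mapsto m_\ell(x,b_\ell)$ are continuous on $\cD\times B$. For $b$ near $\beta$, their gradients in $b$ exist and are continuous in $(x,b)$.
\item[(A5)] The map $\mu$ is injective on $B$, and $J(\beta)$ has rank $p$.
\end{itemize}
Minimizers are chosen measurably. These conditions ask no more than \citet{mbd} do. Their Assumption~6 makes $\mu$ injective, and the nonsingularity of their matrices $\Sigma_1,\Sigma_2$ gives the rank condition. The last two requirements in (A3) are tacit there, in the use of the normal equations and in step (2) of the algorithm. We do not need second derivatives.

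\subsection{Asymptotic properties of least squares}\label{secls}

Let $\bar Y$ be the vector of the sample means $n_{\ell,i}^{-1}\sum_jY_{\ell,i,j}$. Put $J=J(\beta)$ and
\[
W_n=\operatorname{diag}(n_{\ell,i}/n),\quad W=\operatorname{diag}(w_{\ell,i}),\quad \Gamma=\operatorname{diag}(\sigma_\ell^2/w_{\ell,i}),\quad A=(J^TWJ)^{-1}J^TW .
\]
Let $Z\sim\cN(0,A\Gamma A^T)$. This law is nondegenerate because $AJ$ is the identity.

\begin{lemma}\label{ls}
Consider any sample with $\bar Y=\mu(b)+e$, where $b\in B$.
\begin{itemize}
\item[(i)] For every $u>0$ there is a $\delta>0$, independent of $n$ and $b$, with the following property: if $|e|<\delta$, then every $a\in B$ with $S(a)\le S(b)$ satisfies $|a-b|<u$.
\item[(ii)] Let $b=b_n\to\beta$ be nonrandom, let $e=e_n$ satisfy $\sqrt n\,e_n\dn\cN(0,\Gamma)$, and let $a_n$ minimize $S$ over $B$. Then $\sqrt n(a_n-b_n)\dn Z$.
\end{itemize}
\end{lemma}

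\begin{proof}
By (A2), the norms $|y|_n=(y^TW_ny)^{1/2}$ are equivalent to the Euclidean norm, uniformly in $n$. Up to a term that does not depend on $a$, we have $S(a)=n|\bar Y-\mu(a)|_n^2$. Hence $S(a)\le S(b)$ implies $|\mu(a)-\mu(b)|_n\le2|e|_n$. This proves (i), since a continuous injection on a compact set has a uniformly continuous inverse.

In (ii) it follows that $a_n\to\beta$ in probability. So, with probability tending to one, $a_n$ and $b_n$ lie in an open ball around $\beta$ that is contained in $B$ and on which $\mu$ is continuously differentiable. Then
\[
\mu(a_n)-\mu(b_n)=\bar J_n(a_n-b_n),\qquad \bar J_n=\int_0^1J\big(b_n+v(a_n-b_n)\big)\,dv,
\]
and the normal equations $J(a_n)^TW_n(\bar Y-\mu(a_n))=0$ read
\[
J(a_n)^TW_n\bar J_n\,\sqrt n(a_n-b_n)=J(a_n)^TW_n\,\sqrt n\,e_n .
\]
Both $J(a_n)$ and $\bar J_n$ tend to $J$ in probability, and Slutsky's lemma gives (ii).
\end{proof}

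By the central limit theorem, (ii) applies to the observed data with $b_n=\beta$. Thus $\sqrt n(\hat\beta-\beta)\dn Z$, and $\hd\to d_\infty$ in probability because $d$ is continuous. By the triangle inequality, $\hat\sigma_\ell$ differs from $(n_\ell^{-1}\sum_{i,j}\eta_{\ell,i,j}^2)^{1/2}$ by at most $|\mu(\hat\beta)-\mu(\beta)|$. The law of large numbers therefore gives $\hat\sigma_\ell\to\sigma_\ell$ in probability.

\subsection{An inequality for the maximal deviation}\label{secmax}

\begin{lemma}\label{max}
As $a,b\to\beta$,
\begin{equation}\label{key}
d(a)-d(b)\le\phi(a-b)+o(|a-b|).
\end{equation}
For $b=\beta$ this holds with equality.
\end{lemma}

The remainder is small compared with $|a-b|$, however slowly $b$ approaches $\beta$. This is why no rate is needed for $\cb$.

\begin{proof}
For $t=(x,s)$ in the compact set $\cD\times\{-1,1\}$, put $f_t(b)=s\Delta(x,b)$ and $g_t=\nabla f_t(\beta)$. Then $d(b)=\max_tf_t(b)$ and $\phi(h)=\max_{t\in\cE}g_t^Th$. By (A4) and the mean value theorem,
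\begin{equation}\label{mvt}
f_t(a)-f_t(b)=g_t^T(a-b)+o(|a-b|)\qquad\text{uniformly in }t .
\end{equation}
Let $t(a)$ maximize $f_t(a)$. By continuity, every limit point of $t(a)$ as $a\to\beta$ lies in $\cE$. By compactness, $g_{t(a)}$ is then within $o(1)$ of the set $\{g_t:t\in\cE\}$. Hence
\begin{align*}
d(a)-d(b)\le f_{t(a)}(a)-f_{t(a)}(b)&=g_{t(a)}^T(a-b)+o(|a-b|)\\
&\le\phi(a-b)+o(|a-b|).
\end{align*}
For $b=\beta$ we also have $d(a)-d(\beta)\ge\max_{t\in\cE}(f_t(a)-f_t(\beta))$, and \eqref{mvt} gives the reverse inequality.
\end{proof}

The function $\phi$ is continuous and positively homogeneous. The case $b=\beta$ thus yields
\begin{equation}\label{limit}
\sqrt n(\hd-d_\infty)\dn\cZ=\phi(Z).
\end{equation}
Let $F$ be the distribution function of $\cZ$. For $c<0$ the set $\{\phi=c\}$ meets each ray from the origin at most once, so it has Lebesgue measure zero by integration in polar coordinates. Since $Z$ has a density, $F$ is continuous on $(-\infty,0)$. In particular it takes every value in $(0,\alpha_0)$ there.

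\subsection{Proof of Theorem \ref{main} and Remark \ref{rem}}\label{secproof}

\begin{proof}[Proof of (a)]
Let $u=(\eps-d_\infty)/2$, and let $e^*$ be the vector of sample means of the bootstrap errors. By Lemma~\ref{ls}(i) and the uniform continuity of $d$ on $B$, there is a constant $\delta>0$ such that $|e^*|<\delta$ implies $\hd^*>d(\cb)-u\ge\eps-u$. With probability tending to one we have $\hd\le\eps-u$, and then
\[
\PP^*(\hd^*\le\hd)\le\PP^*(|e^*|\ge\delta)\le\frac1{\delta^2}\sum_{\ell,i}\frac{\hat\sigma_\ell^2}{n_{\ell,i}} .
\]
The right-hand side tends to $0$ in probability, so \eqref{pvalue} holds with probability tending to one.
\end{proof}

\begin{proof}[Proof of (b)]
For $\theta=(b,\tau_1,\tau_2)\in B\times[0,\infty)^2$, draw a sample from \eqref{model} with parameter $b$ and independent $\cN(0,\tau_\ell^2)$ errors, and let $a_n$ be its least squares estimate. Let $H_n(\,\cdot\,;\theta)$ be the distribution function of $\sqrt n(d(a_n)-d(b))$. Put $\hat\theta=(\cb,\hat\sigma_1,\hat\sigma_2)$ and $\theta_0=(\beta,\sigma_1,\sigma_2)$. By \eqref{dcheck} and \eqref{pvalue}, the test rejects exactly when
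\begin{equation}\label{reject}
H_n(T_n;\hat\theta)<\alpha,\qquad\text{where }T_n=\min\{\sqrt n(\hd-\eps),\,0\}.
\end{equation}

We first note that $\hat\theta\to\theta_0$ in probability. Indeed, $S(\cb)\le S(\beta)$ holds if $\hd\ge\eps$, since then $\cb=\hat\beta$. It also holds if $d_\infty=\eps$, since then $\beta$ satisfies the constraint. Under $H_0$ one of these cases occurs with probability tending to one, and Lemma~\ref{ls}(i) gives $\cb\to\beta$ in probability.

Now fix $\alpha'\in(\alpha,\alpha_0)$ and choose $c<0$ with $F(c)=\alpha'$. Along any nonrandom sequence $\theta_n\to\theta_0$, with first component $b_n$, the sample means $e_n$ of the normal errors satisfy $\sqrt n\,e_n\dn\cN(0,\Gamma)$. Lemmas~\ref{ls}(ii) and~\ref{max} give
\[
\sqrt n\big(d(a_n)-d(b_n)\big)\le\phi\big(\sqrt n(a_n-b_n)\big)+o_\PP(1),
\]
and the right-hand side converges in law to $\cZ$. As $F$ is continuous at $c$,
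\[
\liminf_{n\to\infty}H_n(c;\theta_n)\ge F(c)>\alpha .
\]
The sequence was arbitrary, so there is a neighborhood $U$ of $\theta_0$ such that $H_n(c;\,\cdot\,)>\alpha$ on $U$ for all large $n$.

For such $n$, and if $\hat\theta\in U$, condition \eqref{reject} forces $T_n<c$ by monotonicity. Because $c<0$, this means $\sqrt n(\hd-\eps)<c$. Therefore
\[
\PP(\hd<\hq)\le\PP(\hat\theta\notin U)+\PP\big(\sqrt n(\hd-d_\infty)<c-\sqrt n(d_\infty-\eps)\big).
\]
By \eqref{limit}, the right-hand side tends to $0$ if $d_\infty>\eps$ and to $\alpha'$ if $d_\infty=\eps$. Let $\alpha'\downarrow\alpha$.
\end{proof}

\begin{proof}[Proof of (c)]
Consistency follows from (a) and the convergence of $\hd$ to $d_\infty$. Under $H_0$, the case $\alpha<\alpha_0$ is covered by (b), since \eqref{modified} implies $\hd<\hq$. If $\alpha\ge\alpha_0$, we use that \eqref{modified} implies $\sqrt n(\hd-d_\infty)<-\kappa$. The probability of this event tends to $F(-\kappa)\le\alpha_0\le\alpha$.
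\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
(i) Let $q$ be the $\alpha$-quantile of $\cZ$. If $\alpha<\alpha_0$, then $F(c)\ge\alpha$ for some $c<0$, so $q<0$. Conversely, if $q<0$, then $\phi$ takes a negative value, and by homogeneity the open set $\{q<\phi<0\}$ is not empty. It has positive probability under the law of $Z$, whence $\alpha_0>F(q)\ge\alpha$.

(ii) Here $\phi$ is linear and nonzero, so $\cZ$ is a centered, nondegenerate normal variable and $\alpha_0=1/2$. Exchanging $a$ and $b$ shows that \eqref{key} is an equality. Hence $H_n(c;\theta_n)\to F(c)$ for every $c$ and every sequence $\theta_n\to\theta_0$. Let $d_\infty=\eps$ and take any $c$ with $F(c)<\alpha$. As in the proof of (b), $H_n(c;\hat\theta)<\alpha$ with probability tending to one. On this event the test rejects whenever $\sqrt n(\hd-\eps)\le c$. The lower limit of the rejection probability is therefore at least $F(c)$. Letting $F(c)\uparrow\alpha$ and using (b) completes the proof.
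\end{proof}

\end{document}
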